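# The Effective Sample Size of a Hierarchical Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for spectral inference in the Hierarchical Dirichlet Process (HDP) are stated in terms of an effective sample size of the document tree. We determine what this quantity must be, for every tree, depth and choice of concentration parameters. It is a function $N(s)$ of a resolution $s$, computed by a recursion from the leaves. The value $N(1)$ is an electrical conductance, and $N(\infty)$ is the expected number of tables in the Chinese restaurant franchise. With $K$ observed topics, the minimax total variation risk for the root distribution is $\min\{1,\sqrt{K/N(K)}\}$ up to universal constants. We also determine the local minimax risk around every root distribution, and both results extend to latent topics with known anchor words. Weighted moments are optimal in Euclidean norm, but can be inconsistent in total variation when the minimax risk vanishes. Finally, we construct diagonalized tensors with error $O(D^{-1/2})$ from $D$ documents on any tree.

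## 1 Introduction

Text collections often come with a hierarchy, such as reviews within product categories. The HDP (Teh et al., 2006) models this by drawing the topic distribution of each node around that of its parent. Documents in one branch are then dependent, and it is unclear how many independent observations a corpus is worth.

Tung et al. (2017) give a spectral algorithm for HDPs of any depth and propose an answer. They assign size $1$ to a document, and size $j^2/\sum_i \bar n_i^{-1}$ to a node whose $j$ children have sizes $\bar n_i$. Their Theorems 8–10 bound the errors of moments, tensors and topics by multiples of $\bar n^{-1/2}$, where $\bar n$ is the size at the root. They give no lower bound.

The closest statistical work on the HDP is by Nguyen (2016). He proves posterior contraction rates for the base measure of a kernel mixture with one layer of groups, and points out the lack of a minimax theory. Recent minimax results for admixtures (Nguyen and Ho, 2026; arXiv:2612.41741) concern the geometry of the topics. On general trees, conductance bounds reconstruction in the Ising model (Evans et al., 2000) and governs the estimation of the mean in Gaussian models (Ané, 2008; Ané et al., 2017). Fan and Roch (2018) characterize consistent root reconstruction for countable state spaces. To our knowledge, matching bounds for the HDP that are uniform in the number of topics were not known even for one layer of groups.

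We prove such bounds for all trees, and they show that conductance is only part of the answer. A topic of frequency $1/s$ is estimated as if from $N(s)$ independent words, and $N(s)/N(1)$ can be arbitrarily large. The size $\bar n$ can be too optimistic: Theorems 8 and 10 of Tung et al. fail on a three-layer tree when moments are taken with respect to the root distribution. It can also be too pessimistic, since topics can be recovered at the rate $D^{-1/2}$ on trees with $\bar n<4$.

**Outline.** The argument has four parts.

- A series law for Fisher information bounds it by four times the conductance, with no loss per layer.
- Restricting the process to two rare topics turns this into a bound at every resolution.
- A matching estimator records which subtrees contain a topic.
- Contrasts between nearby documents give tensors with uncorrelated errors.

Section 2 fixes the model. Section 3 defines $N(s)$ and the contrasts, and Section 4 gives the algorithms. Section 5 states the risk bounds, and Section 6 applies them to examples. The longer proofs are in the appendices.

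## 2 Model Settings

**Trees.** We fix a finite tree with root $0$ and at least one edge. Write $p(v)$ for the parent of $v$ and $\mathrm{ch}(v)$ for its children. The leaves are individual words. Each other non-root node has a known concentration $\gamma_v>0$. We put $\gamma_v=0$ at leaves and $r_v=1/(\gamma_v+1)$.

The root carries an unknown distribution $\pi_0$ on $K\ge2$ topics. At internal nodes,
$$\pi_v\mid\pi_{p(v)}\sim\mathrm{Dirichlet}(\gamma_v\pi_{p(v)}).$$
A leaf $i$ draws a topic $k$ from $\pi_{p(i)}$. It then draws a word $X_i$, encoded as a basis vector of $\mathbb R^d$, from column $\phi_k$ of the topic matrix $\Phi$. All draws are conditionally independent.

**Tables.** We use the Chinese restaurant franchise (Teh et al., 2006). A leaf has one table. The tables of the children of $v$ are the customers of $v$. They are seated by a Chinese restaurant process with parameter $\gamma_v$, so any two share a table with probability $r_v$.

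This partitions the words below $v$ into the *tables of $v$*. The partition is independent of $\pi_{p(v)}$, and its blocks receive independent topics from $\pi_{p(v)}$. If $\pi_{p(v)}$ is replaced by a nonatomic measure, the tables correspond to the distinct values drawn. Let $t_v$ be the expected number of tables of $v$. The *root tables* are the tables of the children of the root.

**Anchors.** Following Arora et al. (2012), we say that $\Phi$ has *$\alpha$-anchors* if there are sets of words $V_k$ with $\phi_k(V_k)\ge\alpha$ and $\phi_l(V_k)=0$ for $l\ne k$. Observed topics are the case $\alpha=1$. Anchors are needed only for the upper bounds in Theorem 6.

## 3 Characterization of the Tree

### 3.1 Effective Sample Size

**Definition 1.** For $s\ge1$, put $n_v(s)=1$ at leaves. At other non-root nodes, put
$$n_v(s)=\min\Big\{t_v,\ \frac{(\gamma_v+s)N_v(s)}{\gamma_v+N_v(s)}\Big\},\qquad N_v(s)=\sum_{c\in\mathrm{ch}(v)}n_c(s).\tag{1}$$
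The *effective sample size at resolution $s$* is $N(s)=N_0(s)=\sum_{c\in\mathrm{ch}(0)}n_c(s)$. The associated unit flow is given by $\eta_0=1$ and $\eta_v=\eta_{p(v)}n_v(s)/N_{p(v)}(s)$.

We omit $s$ when it is clear.

**Lemma 2.**

(a) The function $n_v(s)$ is nondecreasing, and $\min\{t_v,s\}\le n_v\le t_v$. If $n_v<t_v$, then $N_v\ge s$.

(b) For $s=1$, we have $1/n_v=1/N_v+r_v(1-1/N_v)$ at internal nodes. Two leaves drawn independently from $\eta$ share a root table with probability $1/N(1)$.

*Proof.* (a) By induction, $N_v\ge\min\{\sum_ct_c,s\}\ge\min\{t_v,s\}=:m$. The second entry of the minimum in (1) increases in $N_v$ and $s$, and it is at least $m$ when $N_v=m$. This gives the first two claims. If $n_v<t_v$, then $m=s$.

(b) Draw two leaves independently from the normalized flow below $v$. We show by induction that they share a table of $v$ with probability $1/n_v$. They belong to the same customer of $v$ with probability $\sum_c(n_c/N_v)^2/n_c=1/N_v$. Hence they share a table with probability $1/N_v+r_v(1-1/N_v)$, the reciprocal of the second entry in (1).

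Given a partition with $T$ blocks, the probability of sharing a block is at least $1/T$, and $\mathbb E[1/T]\ge1/t_v$. So the second entry attains the minimum. The computation for customers also applies at the root. ∎

Thus $N(1)$ is the conductance between the root and the leaves when the edge above $v$ has resistance $r_v\prod_u(1-r_u)$, the product being over its non-root strict ancestors. For large $s$, $N(s)$ equals the expected number $N(\infty)$ of root tables.

**Lemma 3.** Let $W$ be a set of leaves at or below $v$, and mark each independently with probability $\alpha$. Let $T$ count the tables of $v$ that contain a marked leaf of $W$. Then $\mathbb E\,T(T-1)\le(\mathbb ET)^2$.

*Proof.* The function $F_v(x)=\mathbb E(1-x)^T$ is the probability that all marked leaves of $W$ avoid a set of $\pi_{p(v)}$-mass $x$. We claim that $F_v(x+x')\le F_v(x)F_v(x')$ for $x+x'\le1$. At a leaf, $F_v$ is $1$ or $1-\alpha x$, and the claim holds.

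Otherwise, $H=\prod_cF_c$ is nonincreasing and satisfies the claim by induction. Let $y,y'$ be the masses at $v$ of disjoint sets with parent masses $x,x'$. Then $y'=(1-y)B$ with $B$ independent of $y$, so $\mathbb E[H(y')\mid y]$ is nondecreasing in $y$. Therefore
$$F_v(x+x')=\mathbb EH(y+y')\le\mathbb E[H(y)H(y')]\le F_v(x)F_v(x').$$
Expanding $F_v(2x)\le F_v(x)^2$ at zero gives $F_v''(0)\le F_v'(0)^2$. ∎

### 3.2 Tensorial Contrasts

A *document* is a non-root node with at least three children, all of them leaves. Assume that documents have concentration at most $\Gamma$. We seek the diagonalized tensors
$$S_r(\pi)=\sum_k\pi_k\phi_k^{\otimes r},\qquad r=2,3.$$
Tung et al. correct the moments after averaging them over the tree. We correct them locally, in the spirit of the independent contrasts of Felsenstein (1985).

Take three documents $A,B,C$ with lowest common ancestor $u$. Name them so that $A,B$ have the deepest pairwise common ancestor $u'$, and write $A_i,B_i,C_i$ for their words. Let $a$ be the product of $1-r_v$ on the path from $u'$ to $A$. Let $b$ be the product on the path from $u$ to $u'$. Both products exclude the top node.

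We condition on $\pi_u$ and put $\mu=\Phi\pi_u$ and $\Delta=S_2(\pi_u)-\mu^{\otimes2}$. Each identity below follows by conditioning on which words belong to the same customer of $u$.

**Order 2 tensor.** We have $\mathbb E[A_1\otimes C_1]=\mu^{\otimes2}$ and $\mathbb E[A_1\otimes A_2]=\mu^{\otimes2}+(1-ab)\Delta$. Define
$$Z_2=A_1\otimes C_1+\frac{A_1\otimes(A_2-C_1)}{1-ab}.$$

**Order 3 tensor.** Let $\kappa$ be the probability that $A_1,A_2,A_3$ belong to one customer of $u$. Let $\kappa'$ be the probability that $A_1,A_2$ belong to one customer and $A_3$ to another. Write $\mathrm{sym}$ for the average over permutations of the indices. Then
$$\begin{aligned}
\mathbb E[A_1\otimes A_2\otimes A_3]&=\kappa S_3(\pi_u)+(1-\kappa)\mu^{\otimes3}+3\kappa'\,\mathrm{sym}(\Delta\otimes\mu),\\
\mathbb E[A_1\otimes B_1\otimes C_1]&=\mu^{\otimes3}+(1-b)\,\Delta\otimes\mu,\\
\mathbb E[A_1\otimes(A_2-B_1)\otimes C_1]&=b(1-a)\,\Delta\otimes\mu.
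\end{aligned}$$
With $\beta=\dfrac{(1-\kappa)(1-b)-3\kappa'}{b(1-a)}$, define
$$Z_3=\kappa^{-1}\mathrm{sym}\big[A_1\otimes A_2\otimes A_3-(1-\kappa)A_1\otimes B_1\otimes C_1+\beta A_1\otimes(A_2-B_1)\otimes C_1\big].$$

**Lemma 4.** For $r=2,3$, we have $\mathbb E[Z_r\mid\pi_u]=S_r(\pi_u)$ and $\|Z_r\|_F\le2(\Gamma+2)^3$.

*Proof.* The means follow by substitution. The seating within $A$ alone gives $a\le\Gamma/(\Gamma+1)$ and $\kappa\ge2/((\Gamma+1)(\Gamma+2))$.

If the three words of $A$ are not all together, at least two of their three pairs are separated. Each pair is separated with probability $ab$, so $3\kappa'\le1-\kappa\le3ab/2$. Hence $|\beta|\le3\Gamma/2$, however small $b$ is. The triangle inequality gives the norm bounds. ∎

## 4 Algorithms

**Estimating one topic frequency.** Fix a topic $k$ and a resolution $s$. Let $R_v$ be the sum of $r_u$ over the non-root nodes on the path from the root to $v$, including $v$.

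Call the root *inner*. A child $v$ of an inner node is inner if $t_v>s$ and $R_v\le1/(2s)$. The remaining children of inner nodes form the *cut* $\mathcal C$. Every leaf lies at or below exactly one cut node, so $\sum_{w\in\mathcal C}\eta_w=1$.

> **Algorithm 1 (presence estimator).**
>
> 1. Mark each word lying in an anchor set $V_l$ with probability $\alpha/\phi_l(V_l)$.
> 2. For a threshold $q\in(0,1)$, let $\bar q=\max\{q,1/s\}$. For $w\in\mathcal C$, fix an order of its leaves. For a set $W$ of these leaves, let $\tau(W)$ be the expected number of tables of $w$ containing a marked leaf of $W$.
> 3. Let $W_w$ be the longest nonempty initial segment with $\tau(W)\le1/(8\bar q)$. If none exists, take the first leaf alone. Put $\tau_w=\tau(W_w)$.
> 4. Let $Y_w$ indicate that $W_w$ contains a marked word of topic $k$. Put $G_q=\sum_{w\in\mathcal C}\eta_wY_w/\tau_w$.
> 5. Let $\mu_q(x)$ be the mean of $G_q$ when $\pi_{0k}=x$. Return $\hat x=\int_0^1\mathbf 1\{G_q>\mu_q(q)\}\,dq$.

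Step 1 marks the leaves independently with probability $\alpha$, independently of their topics, and the topic of each marked leaf is known. By Dirichlet aggregation, the law of $G_q$ depends on $\pi_0$ only through $\pi_{0k}$. The use of distinct values to estimate a base measure goes back to Korwar and Hollander (1973). Fan and Roch (2018) also use a cut near the root.

**Estimating the topics.** Let $\Theta$ be the compact set of pairs $(\pi,\Phi)$ with $\min_k\pi_k\ge\omega>0$ and $K$-th singular value $\sigma_K(\Phi)\ge\sigma>0$.

> **Algorithm 2 (contrast tensors).**
>
> 1. Work upward from the documents, each of which passes itself to its parent. A node merges the bundles it receives, one at a time. Whenever it holds three or four documents, it outputs three as a triple, discards any fourth, and starts again. It passes the remaining bundle, of size at most two, to its parent.
> 2. Let $\hat S_r$ be the average of $Z_r$ over the triples.
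> 3. Return a pair $(\hat\pi,\hat\Phi)\in\Theta$ whose tensors are closest to $(\hat S_2,\hat S_3)$ in Frobenius norm.

The tensors of step 2 have the form required for whitening and the tensor power method. Our guarantee for the topics is for the fit in step 3.

## 5 Risk Bounds

### 5.1 The Root Distribution

The lower bounds in this subsection hold for every $\Phi$, even if the topic of every word is revealed.

**Theorem 5 (Euclidean risk).** With the flow for $s=1$,
$$\mathbb E\Big\|\sum_{i\text{ leaf}}\eta_iX_i-\Phi\pi_0\Big\|_2^2\le\frac1{N(1)}.$$
Conversely, every estimator satisfies $\sup_{\pi_0}\mathbb E\|\hat\pi-\pi_0\|_2\ge1/(48\sqrt{N(1)})$.

*Proof of the upper bound.* Given the root tables, the vectors $X_i-\Phi\pi_0$ are centered, have mean squared norm at most one, and are independent across tables. Apply Lemma 2(b). ∎

So for known, well-conditioned $\Phi$, the first moment is optimal in Euclidean norm once it is weighted by conductance. Our main result treats total variation, where rare topics matter. Define the nondecreasing function
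$$\varrho(q)=\min\Big\{q,\sqrt{q/N(1/q)}\Big\}.$$

**Theorem 6 (Total variation risk).** There are universal constants $c_1,c_2>0$ such that the following holds for every tree, all concentrations and all $K\ge2$. For the upper bounds, assume that $\Phi$ is known and has $\alpha$-anchors.

(a) Over the whole simplex,
$$c_1\min\Big\{1,\sqrt{\tfrac K{N(K)}}\Big\}\le\inf_{\hat\pi}\sup_{\pi_0}\mathbb E\|\hat\pi-\pi_0\|_1\le c_2\min\Big\{1,\sqrt{\tfrac K{\alpha N(K)}}\Big\}.$$

(b) Fix a distribution $\pi^*$ with $\pi_1^*\ge\dots\ge\pi_K^*>0$. Let $\mathcal B$ be the set of distributions with $\pi_k^*/2\le\pi_{0k}\le2\pi_k^*$ for all $k$. Then
$$c_1\sum_{k\ge2}\varrho(\pi_k^*)\le\inf_{\hat\pi}\sup_{\pi_0\in\mathcal B}\mathbb E\|\hat\pi-\pi_0\|_1\le\frac{c_2}{\sqrt\alpha}\sum_{k\ge2}\varrho(\pi_k^*).$$

Appendix A proves the lower bounds of both theorems. Appendix B proves the upper bounds of Theorem 6.

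### 5.2 Tensors and Topics

**Theorem 7 (Reconstruction accuracy).** Suppose the tree has $D\ge3$ documents, each with concentration at most $\Gamma$. Let $\bar\pi$ be the average of $\pi_u$ over the triples of Algorithm 2, where $u$ is the lowest common ancestor of the triple. Then $\mathbb E\bar\pi=\pi_0$ and
$$\mathbb E\|\hat S_r-S_r(\bar\pi)\|_F^2\le\frac{24(\Gamma+2)^6}{D},\qquad r=2,3.$$
If $\sigma_K(\Phi)\ge\sigma$, then, after the best permutation of the columns,
$$\mathbb E\big[\|\hat\Phi-\Phi\|_F\,\mathbf 1\{\min_k\bar\pi_k\ge\omega\}\big]\le\frac{L(\Gamma+2)^3}{\sqrt D}.$$
Here $L$ depends only on $d,K,\omega,\sigma$.

The proof is in Appendix C. The tree affects the weights $\bar\pi$, but its shape and depth do not enter the error bound.

When the corpus has $O(D)$ words, the exponent is optimal. Given the latent variables the words are independent, so moving a positive column by a small multiple of $D^{-1/2}$ changes their law by a small Kullback–Leibler divergence. Some condition on the realized weights is also necessary. By Jensen's inequality,
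$$\Pr\{\text{no word has topic }k\}\ge(1-\pi_{0k})^{N(\infty)}.\tag{2}$$

## 6 Examples

**A balanced tree.** Let the root have two children, each with $m$ documents of three words, and let all concentrations be $1$. Then $\bar n=2m$, whereas $N(1)\le4$. By Theorem 5 with $\Phi=I$, no estimator of the first moment $\Phi\pi_0$ has vanishing worst-case error. So Theorem 8 of Tung et al. cannot hold for the root moments of their Lemma 2. Their proof applies McDiarmid's inequality to documents that are independent only given the intermediate distributions.

Now take $\pi_0=(0.9,0.1)$. Since $N(\infty)\le2(1+\ln3m)$, the second topic is absent with probability $\Omega(m^{-0.22})$ by (2). On this event, two topic matrices with the same first column give the same data distribution. Any estimator therefore makes a constant error with probability $\Omega(m^{-0.22})$ for one of them. Their Theorem 10 with $\delta=m^{-1/3}$ would give a vanishing error with a smaller failure probability.

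**An unbalanced tree.** Give the two children $1$ and $m$ documents. Now $\bar n<4$, so bounds in $\bar n$ do not improve with $m$. However, $\bar\pi$ is a convex combination of $\pi_0$ and the distributions of the two children, whose laws do not depend on $m$. For positive $\pi_0$, Theorem 7 with a small fixed $\omega$ gives error $O(m^{-1/2})$ at any fixed confidence level.

**Averaging can be inconsistent.** Attach $J$ groups of $m$ words to the root, with concentration $\gamma$ and observed topics. Each group has $t=\sum_{i=0}^{m-1}\gamma/(\gamma+i)$ expected tables, and $N(K)$ is within a factor of two of $J\min\{t,\gamma+K\}$. For $\gamma=1$, the minimax total variation risk has order
$$\min\Big\{1,\sqrt{\frac{K}{J\min\{\ln(em),K\}}}\Big\}.$$

Compare any convex combination of the observed basis vectors with fixed weights. It places expected mass at least $7/8$ on the union of the groups' first three stick-breaking atoms, a set of at most $3J$ topics. For uniform $\pi_0$, its expected total variation error is therefore at least $7/8-3J/K$. With $J=K/8$ and $K,m\to\infty$, this error stays at least $1/2$ while the minimax risk tends to zero.

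## 7 Conclusion

The effective sample size of an HDP depends on the target. It is the conductance $N(1)$ for the root distribution in Euclidean norm, and $N(1/q)$ for a topic frequency of order $q$. For the diagonalized tensors it is the number of documents. The bounds for the root distribution match up to constants that do not depend on the tree. We have assumed known concentrations, and the total variation risk for topics without anchors remains open.

## Appendix A. Proof of the Lower Bounds

Throughout this appendix, the topics of all leaves are observed. For a smooth family on a finite set, the Fisher information is
$$I(\zeta)=\sup_f\frac{(\partial_\zeta\mathbb Ef)^2}{\operatorname{Var}f}.$$
By Cauchy–Schwarz,
$$\mathrm{TV}(P_{\zeta_0},P_{\zeta_1})\le\tfrac12\int_{\zeta_0}^{\zeta_1}\sqrt{I(\zeta)}\,d\zeta.\tag{3}$$

### A.1 Two Topics

The next lemma rests on an analogue of the inequality of Stam (1959) for the Beta kernel.

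**Lemma 8.** If $\pi_0=(\lambda,1-\lambda)$, the Fisher information about $\zeta=\operatorname{logit}\lambda$ is at most $4N(1)$.

*Proof.* Take $s=1$. Let $I_v$ be the information in the leaves at or below $v$ about the logit of the weight at $p(v)$. We prove by induction that $I_v\le4n_v$ for every value of that weight. Summing over the children of the root then proves the lemma. At a leaf, $I_v\le1/4$.

At an internal node, let the parent weight be $\lambda$, with logit $\zeta$. Put
$$\gamma=\gamma_v,\qquad a=\gamma\lambda,\qquad b=\gamma(1-\lambda),\qquad h=ab/\gamma.$$
Then $h=da/d\zeta$ and $1/h=1/a+1/b$. Let $y\sim\mathrm{Beta}(a,b)$ be the weight at $v$. Its logit $z$ has density
$$\rho(z)=e^{-V(z)}\propto e^{az}(1+e^z)^{-\gamma},\qquad V''(z)=\gamma y(1-y).$$

Let $f$ be a function of the leaves below $v$, and put $g(z)=\mathbb E[f\mid z]$. Then
$$\dot f:=\partial_\zeta\mathbb Ef=h\operatorname{Cov}(z,g(z)).$$
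We bound this in terms of each part of the variance of $f$.

*First bound.* The trigamma function satisfies $\psi'(a)\le1/a+1/a^2$. Hence $\operatorname{Var}z=\psi'(a)+\psi'(b)\le1/h+1/h^2$, and
$$\dot f^2\le(h+1)\operatorname{Var}g(z).\tag{4}$$

*Second bound, for $h>3$.* We use a standard Stein kernel argument; see Saumard (2019) for estimates of this kind. Let
$$H(u,u')=\operatorname{Cov}(\mathbf 1\{z>u\},\mathbf 1\{z>u'\})\ge0,\qquad\xi(u)=\frac1{\rho(u)}\int H(u,u')\,du'.$$
Hoeffding's covariance identity gives $\operatorname{Cov}(z,g)=\mathbb E[\xi g']$ and
$$\int H(u,u')V''(u')\,du'=\operatorname{Cov}(\mathbf 1\{z>u\},V'(z))=\rho(u).$$
By Cauchy–Schwarz, $\xi(u)^2\rho(u)\le\int H(u,u')/V''(u')\,du'$. Integrating over $u$ gives $\mathbb E\xi^2\le\mathbb E[\xi/V'']$.

Since $\xi(u)\rho(u)=\mathbb E[(z-\mathbb Ez)\mathbf 1\{z>u\}]$ and $\rho$ is log-concave, $\xi$ grows at most linearly. Thus $\mathbb E\xi^2<\infty$, and another use of Cauchy–Schwarz gives $\mathbb E\xi^2\le\mathbb E(V'')^{-2}$. As $a,b>3$, a Beta integral yields
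$$h^2\mathbb E\xi^2\le\frac{a^2b^2}{\gamma^4}\cdot\frac{(\gamma-1)(\gamma-2)(\gamma-3)(\gamma-4)}{(a-1)(a-2)(b-1)(b-2)}\le\frac1{(1-3/a)(1-3/b)}\le\frac1{1-3/h}.$$

Given $z$, the subtrees of the children are independent. The induction hypothesis therefore gives $g'(z)^2\le4N_v\operatorname{Var}(f\mid z)$. Consequently
$$(1-3/h)\,\dot f^2\le4N_v\,\mathbb E\operatorname{Var}(f\mid z).\tag{5}$$

*Combination.* For every $h>0$, we have $(1-3/h)_+\ge1-4/(h+1)$. The law of total variance, with (4) and (5), gives
$$\frac1{I_v}\ge\frac1{h+1}+\frac{1-4/(h+1)}{4N_v}=\frac1{4N_v}+\frac{1-1/N_v}{h+1}\ge\frac1{4n_v}.$$
The last step uses $N_v\ge1$, $h\le\gamma$ and Lemma 2(b). ∎

### A.2 Two Rare Topics

**Lemma 9.** Suppose two topics have root weights $x\lambda$ and $x(1-\lambda)$, with $x>0$ and all other weights fixed. For every $s\ge1$, the Fisher information about $\operatorname{logit}\lambda$ is at most $4(x+1/s)N(s)$.

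*Proof.* Let $x_v$ be the total weight of the pair at $v$, and let $\lambda_v$ be the share of its first topic. Let $\mathcal M$ record all node distributions and leaf topics after the pair has been merged.

By Dirichlet neutrality, given $\pi_{p(v)}$, the share $\lambda_v$ is independent of the merged vector at $v$. Its law is Beta with mean $\lambda_{p(v)}$ and concentration $\gamma_vx_{p(v)}$. Hence the law of $\mathcal M$ does not depend on $\lambda$. Given $\mathcal M$, the shares form a two-topic HDP with concentrations $\gamma_vx_{p(v)}$, observed at the leaves whose topic lies in the pair.

Let $\tilde n_v,\tilde N_v,\tilde t_v$ be the quantities for this thinned tree at resolution $1$. Set them to zero at nodes with no remaining leaves. Revealing $\mathcal M$ cannot decrease information, so Lemma 8 bounds the information by $4\mathbb E\tilde N_0$. It suffices to prove by induction that, for all $x\in(0,1]$,
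$$\mathbb E[\tilde n_v\mid x_{p(v)}=x]\le(x+1/s)\,n_v(s).\tag{6}$$

Suppose first that $n_v=t_v$, which includes the case of leaves. Replace $\pi_{p(v)}$ by the uniform measure on $[0,1]$, and replace the pair by $[0,x]$. The law of the thinned tree is unchanged. By the same neutrality property, $\tilde t_v$ is the conditional expected number of distinct leaf values in $[0,x]$. Each table falls in that interval with probability $x$. Therefore $\mathbb E\tilde n_v\le\mathbb E\tilde t_v=xt_v$, which gives (6).

Otherwise $N:=N_v(s)\ge s$ by Lemma 2(a). Put $\gamma=\gamma_v$ and $x'=x+1/s$. Since $x_v$ has conditional mean $x$, induction gives $\mathbb E\tilde N_v\le x'N$. By Lemma 2(b),
$$\tilde n_v=\frac{(\gamma x+1)\tilde N_v}{\gamma x+\tilde N_v},$$
which is increasing and concave in $\tilde N_v$. Jensen's inequality gives
$$\mathbb E\tilde n_v\le x'N\,\frac{\gamma x+1}{\gamma x+x'N}\le x'N\,\frac{\gamma+s}{\gamma+N}=x'n_v.$$
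The second inequality holds because
$$(\gamma+s)(\gamma x+x'N)-(\gamma x+1)(\gamma+N)=\gamma(N/s-1)+sx(\gamma+N)\ge0.\qquad∎$$

### A.3 Lower Bounds in Theorems 5 and 6

For $0<\delta\le1/2$, the logits of $(1\pm\delta)/2$ differ by at most $6\delta$.

For Theorem 5, put all mass on two topics. Take $\lambda=(1\pm\delta)/2$ with $\delta=1/(12\sqrt{N(1)})$. By (3) and Lemma 8, the two laws are within total variation $1/2$. The two-point bound gives risk at least $\delta/4$.

For Theorem 6(b), let $q_j=\pi_{2j}^*$ for $1\le j\le\lfloor K/2\rfloor$, and let $\delta_j=\varrho(q_j)/(21q_j)$. For signs $\epsilon_j=\pm1$, define a point of $\mathcal B$ by
$$\pi_{0,2j}=q_j(1+\epsilon_j\delta_j),\qquad\pi_{0,2j-1}=(\pi_{2j-1}^*-q_j)+q_j(1-\epsilon_j\delta_j),$$
leaving any unpaired coordinate unchanged.

Consider two sign vectors that differ only at $j$. Split topic $2j-1$ into two topics, with the two summands above as their weights. By Dirichlet aggregation, this can only increase total variation. Lemma 9 with $x=2q_j$ and $s=1/q_j$, together with (3), gives
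$$\mathrm{TV}\le3\delta_j\sqrt{12q_jN(1/q_j)}\le\tfrac12.$$

Averaged over the signs, the expected error in coordinate $2j$ is therefore at least $\delta_jq_j/2$. Summing as in Assouad's lemma and using the monotonicity of $\varrho$, the risk is at least
$$\frac1{42}\sum_j\varrho(\pi_{2j}^*)\ge\frac1{84}\sum_{k\ge2}\varrho(\pi_k^*).$$
Taking $\pi^*$ uniform gives the lower bound in (a). ∎

## Appendix B. Proof of the Upper Bounds

Fix $s$, write $N=N(s)$, and put $\ell_w=\min\{t_w,s\}$ for $w\in\mathcal C$.

### B.1 Energy of the Flow

**Lemma 10.** For every $w\in\mathcal C$, we have $\eta_w/\ell_w\le20/N$. Moreover,
$$\sum_{v\ne0\text{ inner}}\eta_v^2r_v+\sum_{w\in\mathcal C}\frac{\eta_w^2}{\ell_w}\le\frac{20}N.$$

*Proof.* Put $U_v=\eta_v/N_v$, so that $U_0=1/N$ and $U_{p(v)}=\eta_v/n_v$. An inner node $v\ne0$ has $\gamma_v+1\ge2s$. By (1),
$$U_{p(v)}\ge\frac{\eta_v}{\gamma_v+s}+\frac{\gamma_v}{\gamma_v+s}U_v\ge\frac{\eta_vr_v}2+(1-sr_v)U_v.$$

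Fix $w\in\mathcal C$. Let $E_w=\sum_v\eta_vr_v$, summed over its non-root strict ancestors. Along this path, $\prod_v(1-sr_v)\ge1-sR_{p(w)}\ge1/2$. Iterating the display gives
$$\frac1N\ge\frac{E_w}4+\frac{\eta_w}{2n_w}.$$
There are three cases.

- If $t_w\le s$, then $\ell_w=n_w$ by Lemma 2(a).
- If $t_w>s$ and $r_w\ge1/(4s)$, then $n_w\le\gamma_w+s\le5\ell_w$.
- Otherwise $\ell_w=s$, and $R_{p(w)}>1/(4s)$ because $w$ is not inner. Thus $\eta_w/\ell_w\le4\eta_wR_{p(w)}\le4E_w$.

In each case,
$$E_w+\eta_w/\ell_w\le5E_w+5\eta_w/n_w\le20/N.$$
This proves the first claim. Multiplying by $\eta_w$ and summing over the cut proves the second. ∎

### B.2 Accuracy of Algorithm 1

**Lemma 11.** Let $x=\pi_{0k}$, $\bar x=\max\{x,1/s\}$ and $\varepsilon=\sqrt{20s/(\alpha N)}$. If $\varepsilon\le1/8$, then $\mathbb E|\hat x-x|\le200\,\varepsilon\bar x$.

*Proof.* Fix a threshold $q$. A single leaf has $\tau=\alpha$, and each further leaf adds at most $\alpha$. All leaves of $w$ together have $\tau\ge\alpha t_w$. If $W_w$ is not the whole set, then $2\tau_w\ge\tau_w+\alpha>1/(8\bar q)$. Hence
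$$\tau_w\ge\min\Big\{\alpha t_w,\frac1{16\bar q}\Big\}\ge\frac{\alpha\ell_w}{16s\bar q}.\tag{7}$$

*Mean.* Let $T$ count the tables of $w$ containing a marked leaf of $W_w$. Let $T'\le T$ count the root tables containing such a leaf. Then $\mathbb EY_w=1-\mathbb E(1-x)^{T'}$. If $W_w$ is a single leaf, the derivative in $x$ is $\tau_w$.

Otherwise $\tau_w\le1/(8\bar q)$. Any two tables of $w$ merge on the way to the root with probability at most $R_{p(w)}\le1/(2s)$. Using Lemma 3 twice, for $x\le2\bar q$ we obtain
$$\frac d{dx}\mathbb EY_w\ge\mathbb ET'-x\,\mathbb E\,T(T-1)\ge\tau_w-\frac{\tau_w^2}{4s}-x\tau_w^2\ge\frac{\tau_w}2.$$
Thus $\mu_q(0)=0$, and $\mu_q'\ge1/2$ on $[0,\min\{1,2\bar q\}]$.

*Variance.* Write $x_v=\pi_{vk}$. Given the inner weights, the $Y_w$ are independent, with means at most $\tau_wx_{p(w)}$. So the expected conditional variance of $G_q$ is at most $x\sum_w\eta_w^2/\tau_w$.

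Now reveal the inner weights one at a time, parents first. For $v$ above $w$, we have $\mathbb E[Y_w\mid x_v=y]=1-\mathbb E(1-y)^{T''}$, where $T''\le T$ counts the relevant customers of $v$. This function of $y$ is $\tau_w$-Lipschitz. The martingale increment of $G_q$ at $v$ is therefore a centered $\eta_v$-Lipschitz function of $x_v$. Since $\operatorname{Var}(x_v\mid x_{p(v)})\le r_vx_{p(v)}$, its variance is at most $\eta_v^2r_vx$. By (7) and Lemma 10,
$$\operatorname{Var}G_q\le16\varepsilon^2x\bar q.$$

Let $e(q)$ be the probability that $\mathbf 1\{G_q>\mu_q(q)\}\ne\mathbf 1\{q<x\}$. Chebyshev's inequality gives
$$e(q)\le\frac{64\varepsilon^2x\bar q}{(q-x)^2}\qquad\text{if }x\le2\bar q.\tag{8}$$

*Large thresholds.* Let $Q$ be the sum of the off-diagonal terms in $G_q^2$. Conditional independence and the same martingale argument give
$$\mathbb EQ\le\mathbb E\Big(\sum_w\eta_wx_{p(w)}\Big)^2\le x^2+\frac{20x}N\le2\bar x^2.$$
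By (7) and Lemma 10, each summand of $G_q$ is at most $16\varepsilon^2\bar q\le\bar q/4$. For $q>\bar x$, an error requires $G_q>\mu_q(q)\ge q/2$, which forces $Q\ge G_q(G_q-q/4)\ge q^2/8$. Therefore
$$e(q)\le16\bar x^2/q^2\qquad\text{if }q>\bar x.\tag{9}$$

*Integration.* We have $\mathbb E|\hat x-x|\le\int_0^1e(q)\,dq$. Split the integral into four regions.

1. Suppose $x>2\bar q$. Coupling the topics of the root tables shows that $G_q$ is stochastically increasing in $x$. So (8), applied with $2\bar q$ in place of $x$, gives $e(q)\le128\varepsilon^2$. This region has length at most $x/2$ and contributes at most $8\varepsilon\bar x$.
2. Suppose $x\le2\bar q$ and $q\le2\bar x$. Then $e(q)\le\min\{1,128\varepsilon^2\bar x^2/(q-x)^2\}$, which integrates to at most $46\varepsilon\bar x$.
3. For $2\bar x<q\le\bar x/\varepsilon$, (8) gives $e(q)\le128\varepsilon^2$. The contribution is at most $128\varepsilon\bar x$.
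4. For $q>\bar x/\varepsilon$, (9) contributes at most $16\varepsilon\bar x$.

The total is less than $200\varepsilon\bar x$. ∎

### B.3 Upper Bounds in Theorem 6

For (a), take $s=K$. If $\varepsilon\le1/8$, apply Lemma 11 to each topic. Since $\sum_k\max\{\pi_{0k},1/K\}\le2$, the risk is at most $400\varepsilon$. If $\varepsilon>1/8$, any fixed distribution has risk at most $2\le16\min\{1,\varepsilon\}$.

For (b), take $s=1/\pi_k^*$ for each $k\ge2$, with corresponding value $\varepsilon_k$. Use Algorithm 1 if $\varepsilon_k\le1/8$, and return $\pi_k^*$ otherwise. On $\mathcal B$, the expected error in coordinate $k$ is at most
$$400\,\pi_k^*\min\{1,\varepsilon_k\}\le400\sqrt{20/\alpha}\;\varrho(\pi_k^*).$$
Estimate the first coordinate by subtraction, which at most doubles the total error. In both parts, an $\ell_1$ projection onto the simplex costs at most another factor of two. ∎

## Appendix C. Proof of Theorem 7

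**Tensors.** Every $\pi_u$ has mean $\pi_0$, so $\mathbb E\bar\pi=\pi_0$. Let $M$ be the number of triples. Each triple consumes at most four documents, and at most two remain at the root. Thus $M\ge1$ and $D\le4M+2\le6M$.

A triple is formed at its lowest common ancestor. Its spanning subtree uses the edge above $v$ only if it contains a document from the bundle passed up by $v$. No bundle is divided between two triples, so these subtrees are edge-disjoint.

Take distinct triples $j,l$ with lowest common ancestors $u_j,u_l$, where $u_l$ is no deeper than $u_j$. Let $\mathcal V$ be the union of the subtrees rooted at those children of $u_j$ that lead to documents of triple $j$. The node $u_l$ lies outside $\mathcal V$. So do the documents of triple $l$, because a path from $u_l$ into $\mathcal V$ would use an edge of triple $j$.

Condition on all variables outside $\mathcal V$. The error $Z_r-S_r(\pi_{u_l})$ of triple $l$ is then fixed. The error of triple $j$ has mean zero, by Lemma 4 and the Markov property. So the errors are orthogonal, and
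$$\mathbb E\|\hat S_r-S_r(\bar\pi)\|_F^2\le\frac{4(\Gamma+2)^6}M\le\frac{24(\Gamma+2)^6}D.$$

**Topics.** For positive weights and linearly independent $\phi_k$, the pair $(S_2,S_3)$ determines the pairs $(\pi_k,\phi_k)$ up to permutation (Anandkumar et al., 2014, Theorem 4.3).

The differential of $(\pi,\Phi)\mapsto(S_2,S_3)$ is also injective there. Let $(\dot\pi,\dot\Phi)$ be in its kernel, and choose vectors $v_k$ with $\langle v_k,\phi_l\rangle=\delta_{kl}$. Contracting $\dot S_3=0$ twice with $v_k$ gives
$$\big(\dot\pi_k+2\pi_k\langle v_k,\dot\phi_k\rangle\big)\phi_k+\pi_k\dot\phi_k=0.$$
Thus $\dot\phi_k=\theta_k\phi_k$ for a scalar $\theta_k$, and $\dot\pi_k+3\pi_k\theta_k=0$. Contracting $\dot S_2=0$ gives $\dot\pi_k+2\pi_k\theta_k=0$. Hence $\theta_k=\dot\pi_k=0$.

It follows that on $\Theta$, the distance between parameters up to permutation is at most a constant times the distance between their tensors. Otherwise, compactness would give two sequences whose ratio of tensor distance to parameter distance tends to zero. After relabeling they have the same limit, and a subsequence of their normalized differences converges to a nonzero vector in the kernel.

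On the event $\min_k\bar\pi_k\ge\omega$, the pair $(\bar\pi,\Phi)$ lies in $\Theta$. The fitted tensors are then within twice the estimation error of $(S_2(\bar\pi),S_3(\bar\pi))$. The tensor bound and Cauchy–Schwarz complete the proof. ∎
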